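# Deep Networks With Smooth Activations Are Learnable From Spectral Norms Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when bounds on the spectral norms of its weight matrices make a neural network learnable, with no constraint on width, input dimension or Frobenius norms. This is known to fail for the ReLU. It was known to hold for one hidden layer with a power series activation, and for deeper networks with monomial activations. We settle the question for every Lipschitz activation and every fixed depth: spectral norms suffice if and only if the activation is asymptotically linear at small scales. We also determine the sample complexity for smooth activations. With $L$ hidden layers, spectral norms at most $B\ge1$, and an activation such as tanh, softplus or GELU, it is $\widetilde\Theta(B^{(L+1)(L+2)}/\epsilon^2)$. If the derivative of the activation is only $\alpha$-Hölder, the optimal exponent of $1/\epsilon$ is $2/\alpha$ at every depth.

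## 1 Introduction

Neural networks often have far more parameters than training examples, so guarantees on their generalization are usually stated through norms of the weights. The spectral norm is a natural choice. It controls the Lipschitz constant of a layer, and it is constrained explicitly in practice (Miyato et al., 2018).

General bounds for deep networks, however, need a second and larger norm. They use Frobenius norms (Neyshabur et al., 2015; Golowich et al., 2018; Sellke, 2023), $(2,1)$-norms (Bartlett et al., 2017), or Frobenius distances to reference matrices (Daniely and Granot, 2019; Magen and Shamir, 2023). The recent size-independent bound of Shamir (2026) grows with the products of Frobenius norms of adjacent layers. Over the class of networks with orthogonal weights, all these quantities diverge with the width. We therefore ask: **For which activations do spectral norms alone control the sample complexity of a deep network, and at what rate?**

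The closest work is by Vardi, Shamir and Srebro (2022), on networks without biases. Their Theorem 1 shows that spectral norms do not suffice when the activation has a kink at the origin. Their Theorem 4 shows that they do suffice for one hidden layer, if the Taylor series of the activation converges on the whole range of the preactivations. For unit inputs and a hidden matrix of norm $B$, that bound grows like $e^{B^2}$ for the error function, and it covers tanh only when $B<\pi/2$. Their Theorem 5 treats deeper networks, but only with activations $z\mapsto z^k$. These results leave open which activations are admissible, what the optimal dependence on the norms is, and whether the standard smooth activations remain admissible beyond one hidden layer.

Our proofs use several earlier techniques. Arora et al. (2018) derive generalization bounds from compression. Rauchwerger, Jegelka and Levie (2026) compress arbitrarily wide networks to bounded size, uniformly over inputs, and then bound the capacity of the small class. We use the same two steps, with a different compression, since theirs needs entrywise bounds on the weights. Our estimate for a single layer adapts the chaining argument with sup-norm covers of Srebro, Sridharan and Tewari (2010); see also Foster and Rakhlin (2019). We combine scales in the manner of sparse grids (Smolyak, 1963). Our lower bound iterates an observation of Vardi et al. (2022): an entrywise nonlinearity can greatly increase the spectral norm of a matrix.

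**Contributions.** Our results allow arbitrary widths and input dimension, with or without biases.

1. We characterize the Lipschitz activations for which spectral norms give a finite sample complexity (Theorem 5). The criterion does not depend on the depth.
2. For activations with a Lipschitz or Hölder derivative, we give upper and lower bounds that match up to logarithms at every fixed depth, in the accuracy and in the norm of each layer (Theorems 3 and 4, Corollary 6). For one hidden layer and the error function, the factor $Be^{B^2}$ above becomes $B^2$, up to logarithms.
3. We show that under the criterion of item 1, all but boundedly many neurons of a network can be made linear with a uniformly small change in its output (Theorem 1).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Inputs lie in the unit ball $\mathcal X$ of $\ell_2$, which contains the unit ball of every $\mathbb R^d$. A different input radius can be absorbed into the first matrix. The sample size is $n$, and $\Lambda:=\log(en)$. The letter $C$ denotes absolute constants.

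**Networks.** Let $\Phi$ be a nonempty family of $1$-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. A network with $L\ge1$ hidden layers computes
$$
h^{(0)}=x,\qquad h^{(\ell)}_j=\phi^{(\ell)}_j\big((W^{(\ell)}h^{(\ell-1)})_j\big)\quad(1\le \ell\le L),\qquad f(x)=W^{(L+1)}h^{(L)}\in\mathbb R .
$$
Each neuron has its own activation $\phi^{(\ell)}_j\in\Phi$. Given $B_1,\dots,B_{L+1}>0$, let $\mathcal F$ be the class of all such networks, of all finite widths, with $\|W^{(\ell)}\|\le B_\ell$. Put
$$
P_\ell:=B_1\cdots B_\ell,\qquad P:=P_{L+1}.
$$
Thus $P_\ell$ bounds the norm of the preactivation in layer $\ell$, and $|f|\le P$.

**Biases.** Let $\sigma$ be $1$-Lipschitz. If $\sigma(0)=0$, the choice $\Phi=\{\sigma\}$ gives networks without biases. The choice
$$
\Phi_\sigma:=\{z\mapsto\sigma(b+z)-\sigma(b):\ b\in\mathbb R\}
$$
gives exactly the functions $f-f(0)$, where $f$ is a $\sigma$-network with arbitrary biases. To see this, subtract from every neuron its value at $x=0$. A larger Lipschitz constant of $\sigma$ can be absorbed into the next matrix.

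**Nonlinearity at Small Scales.** Two properties of $\Phi$ govern our results.

**Definition 1.** The *nonlinearity modulus* of $\Phi$ is
$$
\nu(\tau):=\sup_{\phi\in\Phi}\ \sup_{0<t\le\tau}\ \frac1t\,\min_{c\in\mathbb R}\ \max_{|z|\le t}|\phi(z)-cz| .
$$
The family is *asymptotically linear* if $\nu(\tau)\to0$ as $\tau\to0$.

The function $\nu$ is nondecreasing and at most $1$. The minimum is attained at some $c\in[-1,1]$, because $|\phi(z)|\le|z|$.

**Definition 2.** Let $\alpha\in(0,1]$ and $\beta>0$. The family is *$(\alpha,\beta)$-smooth* if each $\phi\in\Phi$ has a slope $c_\phi\in[-1,1]$ with $|\phi'(z)-c_\phi|\le(\beta|z|)^\alpha$ for almost every $z$.

If $\sigma'$ is $\alpha$-Hölder, then $\Phi_\sigma$ is $(\alpha,\beta)$-smooth for some $\beta$. The case $\alpha=1$ includes tanh, the sigmoid, the error function, softplus, GELU and SiLU.

**Normalization.** As in Shamir (2026), we can divide $W^{(\ell)}$ by $B_\ell$ and replace each activation of layer $\ell$ by $u\mapsto\phi(P_\ell u)/P_\ell$. The resulting *normalized network* computes $f/P$. Its matrices have norm at most $1$, and all its preactivation and activation vectors lie in the unit ball. Layer $\ell$ now has modulus $\tau\mapsto\nu(P_\ell\tau)$, and it is $(\alpha,\beta P_\ell)$-smooth if $\Phi$ is $(\alpha,\beta)$-smooth.

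**Sample Complexity.** With independent uniform signs $\xi_i$, the worst-case Rademacher complexity is
$$
\mathcal R_n(\mathcal F):=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\xi_if(x_i).
$$
It bounds the expected generalization gap for Lipschitz losses (Bartlett and Mendelson, 2002). Let $N(\epsilon)$ be the least $n_0$ such that $\mathcal R_n(\mathcal F)\le\epsilon$ for all $n\ge n_0$.

Points $x_1,\dots,x_n$ are *$\gamma$-shattered* if there are levels $s_i$ such that, for every sign vector $\xi$, some $f\in\mathcal F$ has $\xi_i(f(x_i)-s_i)\ge\gamma$ for all $i$. In that case $\mathcal R_n(\mathcal F)\ge\gamma$. The supremum of such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$. Distribution-free uniform convergence holds exactly when this is finite for every $\gamma>0$ (Alon et al., 1997).

## 3 Model Compression

Suppose that the rest of a network reads only $k$ linear functionals of some layer. Then few neurons of that layer have a large influence on the output. A neuron with small influence matters mainly when its preactivation is also small, and there it is nearly linear. Once these neurons are linearized, the layer itself reads only boundedly many functionals of the previous one. This gives the following result, proved in Appendix A.

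**Theorem 1 (Compression).** *Let $\Phi$ be asymptotically linear and let $\epsilon>0$. There is an integer $s$, depending only on $\epsilon,\nu,L$ and $P_1,\dots,P_L$, with the following property. In every $f\in\mathcal F$, the activations of all but at most $s$ neurons can be replaced by linear functions with slopes in $[-1,1]$, so that the new network $\hat f$ satisfies*
$$
\sup_{x\in\mathcal X}|f(x)-\hat f(x)|\le\epsilon P,\qquad \hat f=\hat f\circ\Pi,
$$
*for an orthogonal projection $\Pi$ of rank at most $s+1$. If $\Phi$ is $(1,\beta)$-smooth, one can take $s\le\prod_{\ell=1}^L\big(1+(L\beta P_\ell/\epsilon)^2\big)$.*

**Why Not Count the Compressed Networks?** Counting them proves that the sample complexity is finite, and we use this in Theorem 5. However, even in the smooth case the bound on $s$ scales as $\epsilon^{-2L}$. An exponent that does not grow with the depth requires a finer analysis.

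## 4 Complexity of Smooth Layers

We track the complexity of a whole layer at once. The results of this section are proved in Appendix B. For a class $\mathcal H$ of maps from $\mathcal X$ into Euclidean spaces of arbitrary finite dimensions, define
$$
K_n(\mathcal H):=\frac1{\sqrt n}\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_{i=1}^n\xi_ih(x_i)\Big\| .
$$
This quantity is subadditive under sums of maps. It does not increase when the maps are composed with matrices of norm at most $1$, so only the activations need to be controlled.

**Activations With a Dead Zone.** Let $\mathcal T_\tau$ be the set of $1$-Lipschitz functions that vanish on $[-\tau,\tau]$. Let $\mathcal T_\tau\circ\mathcal H$ consist of the maps $x\mapsto(\psi_j(h_j(x)))_j$ with $h\in\mathcal H$ and all $\psi_j\in\mathcal T_\tau$. A unit vector activates at most $\tau^{-2}$ such neurons. The next lemma shows that the complexity grows by about the square root of this number, although the active neurons may change from one input to the next.

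**Lemma 2 (Dead-Zone Contraction).** *If all maps in $\mathcal H$ take values in the unit ball and $\tau\in(0,1]$, then, for an absolute constant $C_0$,*
$$
K_n(\mathcal T_\tau\circ\mathcal H)\le \frac{C_0\Lambda^2}{\tau}\big(1+K_n(\mathcal H)\big).
$$

**From Dead Zones to Smooth Activations.** A smooth activation is a linear function plus a sum of dead-zone functions at dyadic scales. The pieces at fine scales have small Lipschitz constants, so a coarse approximation of the previous layer is enough for them. Balancing the two resolutions gives our upper bound.

**Theorem 3 (Upper Bound).** *If $\Phi$ is $(\alpha,\beta)$-smooth, then for all $n$ and $L$,*
$$
\mathcal R_n(\mathcal F)\le (C\Lambda^3)^L\,P\,\min\left\{1,\ \frac{\prod_{\ell=1}^L(1+\beta P_\ell)}{\sqrt n}\right\}^{\alpha}.
$$

## 5 Implications for Generalization

We now show that both asymptotic linearity and the product in Theorem 3 are necessary. The results of this section are proved in Appendix C.

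**Lower Bounds by Shattering.** A nonlinear layer with preactivations of norm $P_\ell$ can merge about $P_\ell^2$ orthogonal signals into one, losing only a constant factor in amplitude. These gains multiply across layers.

**Theorem 4 (Lower Bound).** *Assume that $\nu(\tau)>0$ for all $\tau>0$. Let $0<p\le\min_{\ell\le L}P_\ell/(1+P_\ell)$, and put*
$$
\theta:=\min\Big\{1,\ n^{-1/2}\prod_{\ell=1}^L(1+P_\ell)\Big\}.
$$
*There is $c>0$, depending only on $\nu,L,p$, such that for every $n$ the class $\mathcal F$ shatters $n$ orthonormal points with margin $cP\max\{\theta,\nu(c\theta)\}$.*

The assumption holds for $\Phi_\sigma$ whenever $\sigma$ is not affine. It holds for $\{\sigma\}$ whenever $\sigma$ is not linear on any neighborhood of $0$.

**When Spectral Norms Suffice.** Theorems 1 and 4 give an exact criterion.

**Theorem 5 (Characterization).** *Fix any $L\ge1$ and any $B_1,\dots,B_{L+1}>0$. The following are equivalent.*

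1. *$\Phi$ is asymptotically linear.*
2. *$\mathcal R_n(\mathcal F)\to0$ as $n\to\infty$.*
3. *$\mathrm{fat}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.*

Without biases, differentiability of $\sigma$ at the single point $0$ is therefore enough, at every depth. It is not necessary, as $\sigma(z)=\frac z2\sin\log\log(e+1/|z|)$ shows. In the other direction, the odd function $\frac z2\sin\log|z|$ fails the criterion, although the lower bound of Vardi et al. (2022) does not apply to odd activations.

**Sharp Rates.** Theorems 3 and 4 match at every fixed depth.

**Corollary 6 (Sample Complexity).** *Let $\Phi$ be $(\alpha,\beta)$-smooth with $\nu(\tau)>0$ for all $\tau>0$. If $\alpha<1$, assume also that $\inf_{0<\tau\le1}\nu(\tau)/\tau^\alpha>0$. Let $P_1,\dots,P_L\ge1$. Then for $\epsilon\le cP$, both $N(\epsilon)$ and $\mathrm{fat}_\epsilon(\mathcal F)$ are*
$$
\widetilde\Theta\Big((P_1\cdots P_L)^2\,(P/\epsilon)^{2/\alpha}\Big).
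$$
*Here $c>0$ and the implicit constants depend only on $\Phi,\alpha,\beta,L$. The tilde hides a power of the logarithm of the displayed quantity, in the upper bound only.*

The extra assumption for $\alpha<1$ holds, for example, when $\sigma'(z)=\min\{\max\{z,0\},1\}^\alpha$. For $\alpha=1$ and all $B_\ell=B\ge1$, the corollary gives $\widetilde\Theta(B^{(L+1)(L+2)}/\epsilon^2)$. The order of the layers also matters: for $\alpha=1$, the norm $B_\ell$ enters with exponent $2(L+2-\ell)$.

**The Cost in Expressivity.** One hidden layer of ReLUs approximates $x\mapsto\|x\|$ arbitrarily well in every finite dimension with $P\le3$. This follows by sampling the identity $\|x\|=\sqrt{2\pi}\,\mathbb E\max\{\langle g,x\rangle,0\}$ for a standard Gaussian $g$. Asymptotically linear networks cannot do this at any fixed depth and norms.

**Corollary 7.** *Let $\Phi$ be asymptotically linear and let $\eta>0$. For all sufficiently large $d$, every function $f+b$ with $f\in\mathcal F$ and $b\in\mathbb R$ differs from $\|x\|$ by at least $(1-\eta)/2$ somewhere on the unit ball of $\mathbb R^d$.*

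## 6 Conclusion

At any fixed depth, spectral norms give size-independent generalization exactly when the activation is asymptotically linear at small scales. For the standard smooth activations the rate is $n^{-1/2}$ up to logarithms, and the dependence on each norm is a polynomial of known degree.

Some gaps remain. We do not know whether the factor $\Lambda^{3L}$ can be removed; the bounds of Vardi et al. (2022) have no logarithms in the cases they cover. The constant in our lower bound depends on $L$, so the two bounds need not match when the depth grows with the sample size.

## A Proof of Model Compression

In all appendices, networks are normalized, and the factor $P$ is restored at the end. For a layer with activations $\phi_j$, we write $\phi(z):=(\phi_j(z_j))_j$.

**Lemma 8 (Linearizing One Layer).** *Let $\Phi$ be asymptotically linear, let $k\ge1$ and let $\delta>0$. There is an integer $s_\ell(k,\delta)$, depending only on $k,\delta,\nu,P_\ell$, with the following property. For any activations $\phi$ of layer $\ell$ and any orthogonal projection $\Pi$ of rank at most $k$, all but at most $s_\ell(k,\delta)$ of the $\phi_j$ can be replaced by linear functions with slopes in $[-1,1]$, so that the new layer $\hat\phi$ satisfies*
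$$
\|\Pi(\phi(z)-\hat\phi(z))\|\le\delta\qquad\text{whenever }\|z\|\le1 .
$$
*If $\Phi$ is $(1,\beta)$-smooth, one can take $s_\ell(k,\delta)\le k(\beta P_\ell/\delta)^2$.*

*Proof.* Let $q_j:=\|\Pi e_j\|$, so that $\sum_jq_j^2\le k$. Choose $\tau>0$ with $\nu(P_\ell\tau)\le\delta^2/(8k)$, and put $t_j:=4q_j/\delta$. We keep the neurons in $S:=\{j:t_j>\tau\}$. Their number is at most $16k/(\delta\tau)^2$.

Neurons with $q_j=0$ do not affect the error, and we give them slope $0$. For any other $j\notin S$, let $c_j\in[-1,1]$ be a best slope for $\phi_j$ on $[-t_j,t_j]$. On this interval the error is at most $\nu(P_\ell\tau)t_j$. Outside it, $|\phi_j(u)-c_ju|\le2|u|\le2u^2/t_j$. Summing over these neurons gives
$$
\|\Pi(\phi(z)-\hat\phi(z))\|\le\sum_jq_j\Big(\nu(P_\ell\tau)t_j+\frac{2z_j^2}{t_j}\Big)\le\frac{4k\,\nu(P_\ell\tau)}{\delta}+\frac\delta2\|z\|^2\le\delta .
$$

In the smooth case, take $S:=\{j:q_j>\delta/(\beta P_\ell)\}$ and $c_j:=c_{\phi_j}$. Then $|S|\le k(\beta P_\ell/\delta)^2$, and the error is at most $\sum_{j\notin S}q_j\beta P_\ell z_j^2\le\delta$. ∎

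**Proof of Theorem 1.** Put $\delta:=\epsilon/L$, $k_L:=1$ and $k_{\ell-1}:=k_\ell+s_\ell(k_\ell,\delta)$. We modify the layers in the order $L,L-1,\dots,1$.

Just before layer $\ell$ is modified, let $F_\ell$ be the map from $h^{(\ell)}$ to the output of the current network. It is $1$-Lipschitz. We maintain the invariant that $F_\ell=F_\ell\circ\Pi_\ell$ for an orthogonal projection $\Pi_\ell$ of rank at most $k_\ell$. This holds for $\ell=L$, since $F_L$ is a linear functional.

Apply Lemma 8 to layer $\ell$ and $\Pi_\ell$. By the invariant, the output changes by at most $\delta$ on $\mathcal X$. Let $S$ be the set of neurons that are kept. Let $D$ be the diagonal matrix of the new slopes, with zeros on $S$. The vector $\Pi_\ell\hat\phi(W^{(\ell)}h)$ depends on $h$ only through the linear map
$$
h\mapsto\big(\Pi_\ell DW^{(\ell)}h,\ (W^{(\ell)}h)_S\big),
$$
whose rank is at most $k_{\ell-1}$. Taking $\Pi_{\ell-1}$ to be the projection onto the orthogonal complement of its kernel preserves the invariant.

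After $L$ steps the error is at most $\epsilon$, at most $s:=k_0-1$ neurons have been kept, and $\hat f=\hat f\circ\Pi_0$. In the smooth case $k_{\ell-1}\le k_\ell\big(1+(L\beta P_\ell/\epsilon)^2\big)$, which gives the explicit bound. ∎

## B Proofs of the Complexity Bounds

We use three standard facts. All nets below are taken in the sup norm.

- **(F1)** There are absolute constants $c_0,C>0$ such that, for $\delta\in(0,1]$, every $G\subseteq[-1,1]^n$ has a $\delta$-net of log-cardinality at most $C(1+\mathrm{fat}_{c_0\delta}(G))\log^2(2n/\delta)$ (Alon et al., 1997).
- **(F2)** For $\delta\in(0,1]$, every set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$ contains a $\delta$-net of itself of log-cardinality at most $C/\delta$ (Kolmogorov and Tikhomirov, 1959).
- **(F3)** For a finite nonempty set $D$ in the unit ball of $\mathbb R^n$, we have $\mathbb E\max_{v\in D}|\langle\xi,v\rangle|\le\sqrt{2\log(2|D|)}$. This is the usual sub-Gaussian maximal inequality.

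The next lemma is the passage from Rademacher complexity to covers used by Srebro et al. (2010). We include its short proof.

**Lemma 9.** *Let $\mathcal H$ be a class of maps into the unit ball. Fix $x_1,\dots,x_n$, and let*
$$
G:=\big\{(\langle a,h(x_i)\rangle)_{i\le n}:\ h\in\mathcal H,\ \|a\|\le1\big\}.
$$
*For $\delta\in(0,1]$, the set $G$ has a $\delta$-net in $[-1,1]^n$ of log-cardinality at most $C(1+K_n(\mathcal H))^2\delta^{-2}\log^2(2n/\delta)$.*

*Proof.* Suppose that $G$ $\gamma$-shatters $m\ge1$ of the sample points. Form a new sample by repeating each of them $r:=\lfloor n/m\rfloor\ge n/(2m)$ times, and fill the remaining positions arbitrarily. By Jensen's inequality, the extra positions do not decrease the expected supremum.

Let $T_1,\dots,T_m$ be the sums of the signs over the $m$ blocks, and choose a shattering function according to the signs of the $T_i$. The levels $s_i$ contribute zero in expectation. Khintchine's inequality gives $\mathbb E|T_i|\ge\sqrt{r/2}$, so
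$$
\sqrt n\,K_n(\mathcal H)\ge\gamma m\sqrt{r/2}\ge\gamma\sqrt{nm}/2 .
$$
Hence $\mathrm{fat}_\gamma(G)\le4K_n(\mathcal H)^2/\gamma^2$. Apply (F1) and clip the net to $[-1,1]^n$. ∎

**Proof of Lemma 2.** We may assume $\tau\ge n^{-1/2}$, since $K_n(\mathcal T_\tau\circ\mathcal H)\le\sqrt n$ always holds. Fix a sample, let $G$ be as in Lemma 9, and put $K:=1+K_n(\mathcal H)$. We construct a random variable $Z=Z(\xi)$ such that
$$
\mathbb EZ\le\frac{C_0K\Lambda^2}{\tau},\qquad|\langle\xi,\psi(g)\rangle|\le Z\,\|g\|\quad\text{for all }g\in G,\ \psi\in\mathcal T_\tau. \tag{1}
$$

For $0\le k\le k_1:=\lceil\log_2\sqrt n\rceil$, let $\delta_k:=2^{-k}\tau/2$. Note that $\delta_k\ge1/(4n)$. Take a $\delta_k$-net of $G$ from Lemma 9, and a $\delta_k$-net of $\mathcal T_\tau$ on $[-1,1]$ from (F2). Given $g$ and $\psi$, let $g^k$ and $\psi^k\in\mathcal T_\tau$ be their approximants in these nets. Put $u:=\psi(g)$ and $u^k:=\psi^k(g^k)$. Then $\|u-u^k\|_\infty\le2\delta_k$.

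If $|g_i|\le\tau/2$, then $|g^k_i|\le\tau$, and so $u_i=u^k_i=0$. There are at most $4\|g\|^2/\tau^2$ other coordinates. Therefore
$$
\|u-u^k\|\le2\delta_k\cdot\frac{2\|g\|}{\tau}=2^{1-k}\|g\| .
$$
Also $\|u\|\le\|g\|$. Hence the increments $v^0:=u^0$ and $v^k:=u^k-u^{k-1}$ satisfy $\|v^k\|\le6\cdot2^{-k}\|g\|$.

Each $v^k$ is determined by at most four net elements. It therefore lies in a finite set $D_k$, independent of $\xi$, with $\log(2|D_k|)\le CK^2\Lambda^24^k/\tau^2$. Let $M_k$ be the maximum of $|\langle\xi,v\rangle|/\|v\|$ over the nonzero $v\in D_k$, or $0$ if there are none. By (F3), $\mathbb EM_k\le CK\Lambda2^k/\tau$.

The remainder satisfies $|\langle\xi,u-u^{k_1}\rangle|\le\sqrt n\,2^{1-k_1}\|g\|\le2\|g\|$. Since $k_1+1\le2\Lambda$, statement (1) holds with
$$
Z:=2+6\sum_{k=0}^{k_1}2^{-k}M_k .
$$

Now let $h\in\mathcal H$ and $\psi_j\in\mathcal T_\tau$. The values of each coordinate $h_j$ on the sample form a vector in $G$. Applying (1) to every coordinate gives
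$$
\sum_j\Big(\sum_i\xi_i\psi_j(h_j(x_i))\Big)^2\le Z^2\sum_j\sum_ih_j(x_i)^2\le Z^2n .
$$
Take square roots, the supremum over $h$ and the $\psi_j$, and the expectation. ∎

**Multiscale Approximation.** Assume that $\Phi$ is $(\alpha,\beta)$-smooth, and put $\lambda_\ell:=1+\beta P_\ell$. Let $\mathcal H_\ell$ be the class of maps $x\mapsto Vh^{(\ell)}(x)$, over all normalized networks and all matrices $V$ with finitely many rows and $\|V\|\le1$. Preactivations of layer $\ell$ belong to $\mathcal H_{\ell-1}$, and outputs belong to $\mathcal H_L$.

**Lemma 10.** *Let $C_1:=1+2C_0$. For all $0\le\ell\le L$ and $k\ge0$, there is a class $\mathcal H_{\ell,k}$ of maps into the unit ball such that:*

*(a) every $h\in\mathcal H_\ell$ has an approximant $\hat h\in\mathcal H_{\ell,k}$, of the same output dimension, with*
$$
\sup_{x\in\mathcal X}\|h(x)-\hat h(x)\|\le(8(k+1))^\ell\,2^{-\alpha k};
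$$

*(b) the complexity satisfies*
$$
1+K_n(\mathcal H_{\ell,k})\le2\,\big(C_1\Lambda^2(k+1)\big)^\ell\,\lambda_1\cdots\lambda_\ell\,2^{(1-\alpha)k}.
$$

*Proof.* We use induction on $\ell$. For $\ell=0$, take $\mathcal H_{0,k}:=\mathcal H_0$. Then (b) follows from $\mathbb E\|\sum_i\xi_ix_i\|\le\sqrt n$.

*Splitting the activation.* Let $\ell\ge1$, fix $k$, and put $\tau_r:=2^{-r}/\lambda_\ell$. Split each activation of layer $\ell$ as
$$
\phi(u)=c_\phi u+\sum_{r=0}^k\psi^{[r]}(u)+\rho(u).
$$
Here $\psi^{[0]}$, $\psi^{[r]}$ for $r\ge1$, and $\rho$ are the primitives, vanishing at $0$, of $\phi'-c_\phi$ restricted to
$$
\{|u|>\tau_0\},\qquad\{\tau_r<|u|\le\tau_{r-1}\},\qquad\{|u|\le\tau_k\},
$$
respectively. We have $|\phi'-c_\phi|\le2$, and $|\phi'(u)-c_\phi|\le(\lambda_\ell|u|)^\alpha$ almost everywhere. It follows that $\psi^{[r]}\in2^{1-\alpha r}\,\mathcal T_{\tau_r}$ for all $r\ge0$, and that $\rho$ is $2^{-\alpha k}$-Lipschitz.

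*The approximant.* Let $h=V\phi(z)\in\mathcal H_\ell$, with $z\in\mathcal H_{\ell-1}$. For $0\le i\le k$, let $z^{[i]}\in\mathcal H_{\ell-1,i}$ be an approximant of $z$. With $b:=(8(k+1))^{\ell-1}\ge1$, we have $\|z-z^{[i]}\|\le b2^{-\alpha i}$ on $\mathcal X$. Let $D$ be the diagonal matrix of the slopes $c_{\phi_j}$, and define
$$
w:=Dz^{[k]}+\sum_{r=0}^k\psi^{[r]}\big(z^{[k-r]}\big),
$$
where each neuron uses its own pieces $\psi^{[r]}$. On $\mathcal X$,
$$
\|\phi(z)-w\|\le b2^{-\alpha k}+\sum_{r=0}^k2^{1-\alpha r}\,b\,2^{-\alpha(k-r)}+2^{-\alpha k}\le4(k+1)\,b\,2^{-\alpha k}=:E .
$$
In particular $\|w\|\le1+E$. So $\hat h:=Vw/(1+E)$ takes values in the unit ball and is within $2E$ of $h$. Let $\mathcal H_{\ell,k}$ be the set of all these $\hat h$. This proves (a).

*The complexity.* Put $\kappa:=2(C_1\Lambda^2(k+1))^{\ell-1}\lambda_1\cdots\lambda_{\ell-1}$. By induction, $1+K_n(\mathcal H_{\ell-1,i})\le\kappa2^{(1-\alpha)i}$ for $i\le k$. The factors $V$, $D$ and $1/(1+E)$ do not increase norms. Subadditivity and Lemma 2 give
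$$
\begin{aligned}
1+K_n(\mathcal H_{\ell,k})&\le\kappa2^{(1-\alpha)k}+\sum_{r=0}^k2^{1-\alpha r}\cdot C_0\Lambda^2\,2^r\lambda_\ell\cdot\kappa2^{(1-\alpha)(k-r)}\\
&=\kappa2^{(1-\alpha)k}\big(1+2C_0\Lambda^2(k+1)\lambda_\ell\big).
\end{aligned}
$$
The last factor is at most $C_1\Lambda^2(k+1)\lambda_\ell$, which proves (b). ∎

**Proof of Theorem 3.** Let $\vartheta:=\lambda_1\cdots\lambda_L/\sqrt n$. If $\vartheta\ge1$, the claim follows from $|f|\le P$. Otherwise take $k:=\lceil\log_2(1/\vartheta)\rceil$. Then $2^{-k}\le\vartheta\le2^{1-k}$. Also $k+1\le2\Lambda$, because $\vartheta\ge n^{-1/2}$. By Lemma 10,
$$
\frac{\mathcal R_n(\mathcal F)}P\le(8(k+1))^L2^{-\alpha k}+\frac{K_n(\mathcal H_{L,k})}{\sqrt n}\le\Big((16\Lambda)^L+4(2C_1\Lambda^3)^L\Big)\vartheta^\alpha .\qquad∎
$$

## C Proofs of the Implications for Generalization

We first show that nonlinearity is always witnessed by three numbers that sum to zero. This is an elementary local form of the stability theorem of Hyers (1941).

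**Lemma 11.** *Let $\phi$ be continuous with $\phi(0)=0$, and suppose that $\min_c\max_{|z|\le t}|\phi(z)-cz|\ge\eta t$. Then there are $y_0,y_1,y_2\in[-t,t]$ with*
$$
y_0+y_1+y_2=0,\qquad|\phi(y_0)+\phi(y_1)+\phi(y_2)|\ge\eta t/7 .
$$

*Proof.* Let $\delta$ be the maximum of $|\sum_s\phi(y_s)|$ over zero-sum triples in $[-t,t]$. Put $e(z):=\phi(z)-z\phi(t)/t$. Then $e(0)=e(t)=0$, and $e$ has the same sums as $\phi$ over zero-sum triples.

The triple $(z,-z,0)$ gives $|e(z)+e(-z)|\le\delta$. Together with the triple $(u,v,-u-v)$, this gives
$$
|e(u)+e(v)-e(u+v)|\le2\delta\qquad(u,v\ge0,\ u+v\le t).
$$
Let $M=|e(z)|$ be the maximum of $|e|$ on $[0,t]$, and let $u:=\min\{z,t-z\}\le t/2$. Since $e(t)=0$, we have $|e(u)|\ge M-2\delta$. Hence $2(M-2\delta)\le|e(2u)|+2\delta\le M+2\delta$, and so $M\le6\delta$. It follows that $|e|\le7\delta$ on $[-t,t]$, which forces $7\delta\ge\eta t$. ∎

**Lemma 12 (Merging Orthogonal Signals).** *Assume that $\nu>0$ on $(0,\infty)$. Let $A\in(0,1]$ and let $m\ge1$ be an integer. There are an activation $\phi$ of normalized layer $\ell$, a matrix $U$ with $m$ columns and $\|U\|\le1$, and a vector $a$ with $\|a\|\le1$, such that*
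$$
\langle a,\phi(A\,Ue_i)\rangle=\frac A{60}\,\nu\Big(\frac{P_\ell A}{3\sqrt m}\Big)\qquad\text{for all }1\le i\le m .
$$

*Proof.* Put $\eta:=\frac12\nu\big(P_\ell A/(3\sqrt m)\big)$. By the definition of $\nu$, some activation $\phi$ of layer $\ell$ and some $t\le A/(3\sqrt m)$ satisfy the hypothesis of Lemma 11. Let $(y_s)_{s\in\mathbb F_3}$ be the resulting triple.

Let $k\ge0$ be minimal with $3^k\ge m$, and choose distinct $w_1,\dots,w_m\in\mathbb F_3^k$. Consider the matrix with rows indexed by $(v,s)\in\mathbb F_3^k\times\mathbb F_3$, whose entry in column $i$ is $y_{s+\langle w_i,v\rangle}$. Each column uses the three indices of the triple equally often. For $i\ne i'$, the linear map
$$
(v,s)\mapsto\big(s+\langle w_i,v\rangle,\ s+\langle w_{i'},v\rangle\big)
$$
is onto $\mathbb F_3^2$. The inner product of columns $i$ and $i'$ is therefore a multiple of $(y_0+y_1+y_2)^2=0$.

The matrix has $3^{k+1}\le9m\le A^2/t^2$ rows. Repeat every row $\lfloor A^2/(3^{k+1}t^2)\rfloor$ times. This gives a matrix $Y$ with $R$ rows, where $A^2/2\le Rt^2\le A^2$. Its columns are orthogonal and have norm at most $A$, so $U:=Y/A$ satisfies $\|U\|\le1$.

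Take $a:=\pm R^{-1/2}(1,\dots,1)$, with the sign of $\sum_s\phi(y_s)$. Then for every $i$,
$$
\langle a,\phi(Ye_i)\rangle=\frac{\sqrt R}3\Big|\sum_s\phi(y_s)\Big|\ge\frac{\eta A}{21\sqrt2}\ge\frac{\eta A}{30}.
$$
The left side does not depend on $i$, so we can shrink $a$ to obtain the value $\eta A/30$ exactly. ∎

**Proof of Theorem 4.** Let $m_1,\dots,m_{L+1}$ be positive integers with product at least $n$. Define
$$
A_0:=1,\qquad A_\ell:=\frac{A_{\ell-1}}{60}\,\nu\Big(\frac{P_\ell A_{\ell-1}}{3\sqrt{m_\ell}}\Big)\quad(1\le\ell\le L).
$$

*The network.* For each $\ell\le L$, apply Lemma 12 with $A=A_{\ell-1}$ and $m=m_\ell$ to obtain $\phi_\ell,U_\ell,a_\ell$. Let $\mathbf U_\ell$ and $\mathbf V_\ell$ be the block-diagonal matrices made of $m_{\ell+1}\cdots m_{L+1}$ copies of $U_\ell$ and of $a_\ell^\top$, respectively. Both have norm at most $1$. Since $\phi_\ell(0)=0$, the map $v\mapsto\mathbf V_\ell\,\phi_\ell(\mathbf U_\ell v)$ sends $0$ to $0$. It sends $A_{\ell-1}e_i$ to $A_\ell e_j$, where $j$ is the block that contains $i$.

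For $S\subseteq\{1,\dots,n\}$, let $\Pi_S:\ell_2\to\mathbb R^{m_1\cdots m_{L+1}}$ keep the coordinates in $S$ and set the others to zero. Define
$$
W^{(1)}:=\mathbf U_1\Pi_S,\qquad W^{(\ell)}:=\mathbf U_\ell\mathbf V_{\ell-1}\quad(2\le\ell\le L),\qquad W^{(L+1)}:=m_{L+1}^{-1/2}(1,\dots,1)\,\mathbf V_L .
$$
All these matrices have norm at most $1$. The output at $e_i$ is $A_L/\sqrt{m_{L+1}}$ if $i\in S$, and $0$ otherwise. Hence $\mathcal F$ shatters $e_1,\dots,e_n$ with margin $PA_L/(2\sqrt{m_{L+1}})$.

*The choice of parameters.* Define $\underline A_0:=1$ and $\underline A_\ell:=\underline A_{\ell-1}\,\nu(p\underline A_{\ell-1}/6)/60$. These numbers are positive and depend only on $\nu$, $p$ and $\ell$. For $\ell<L$, take $m_\ell:=\lceil(1+P_\ell)^2\rceil$. Then $P_\ell/(3\sqrt{m_\ell})\ge p/6$, so $A_{L-1}\ge\underline A_{L-1}$ by the monotonicity of $\nu$. We finish in one of two ways.

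- Take $m_L:=\lceil(1+P_L)^2\rceil$ and $m_{L+1}:=\lceil\theta^{-2}\rceil$. The margin is at least $P\underline A_L\theta/4$.
- Take $m_L:=\lceil(1+P_L)^2\theta^{-2}\rceil$ and $m_{L+1}:=1$. The margin is at least $P\underline A_{L-1}\,\nu(p\underline A_{L-1}\theta/6)/120$.

In both cases $\prod_\ell m_\ell\ge\theta^{-2}\prod_{\ell\le L}(1+P_\ell)^2\ge n$. The better of the two choices proves the theorem. ∎

**Proof of Theorem 5.**

*(1) implies (2).* Fix $\epsilon\in(0,1)$, take $s$ from Theorem 1, and put $k:=s+1$. Every normalized network is within $\epsilon$, uniformly on $\mathcal X$, of a function
$$
x\mapsto F(\langle v_1,x\rangle,\dots,\langle v_k,x\rangle),
$$
where $\|v_j\|\le1$, $F$ is $1$-Lipschitz and $F(0)=0$. Indeed, take the $v_j$ to be an orthonormal basis of the range of $\Pi$, padded with zeros, and put $F(u):=\hat f(\sum_ju_jv_j)$.

Fix a sample of size $n$. Replace the values of each $\langle v_j,\cdot\rangle$ by an element of the $(\epsilon/\sqrt k)$-net that Lemma 9 gives for linear maps, for which $K_n\le1$. Replace $F$ by an element of a finite $\epsilon$-net of the $1$-Lipschitz functions on $[-1,1]^k$ that vanish at $0$. Such a net exists by the Arzelà–Ascoli theorem.

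This gives a $3\epsilon$-net of the normalized class on the sample. Its entries are bounded by $\sqrt k$, and its log-cardinality is $O(\Lambda^2)$, with a constant that depends only on $k$ and $\epsilon$. By (F3),
$$
\mathcal R_n(\mathcal F)/P\le3\epsilon+O(\Lambda/\sqrt n).
$$
Let $n\to\infty$ and then $\epsilon\to0$.

*(2) implies (3).* If $n$ points are $\gamma$-shattered, then $\mathcal R_n(\mathcal F)\ge\gamma$. Under (2), this can happen for only finitely many $n$.

*(3) implies (1).* Suppose that $\nu_0:=\lim_{\tau\to0}\nu(\tau)>0$. By Theorem 4, for every $n$ the class shatters $n$ points with margin $cP\nu_0$. This contradicts (3). ∎

**Proof of Corollary 6.** Put $Q:=P_1\cdots P_L$. Since $P_\ell\ge1$, we have $1+\beta P_\ell\le(1+\beta)P_\ell$. Theorem 3 then gives
$$
\mathcal R_n(\mathcal F)\le\big(C(1+\beta)\Lambda^3\big)^LP\,(Q/\sqrt n)^\alpha .
$$
This proves the upper bound on $N(\epsilon)$, and also on $\mathrm{fat}_\epsilon(\mathcal F)\le N(\epsilon/2)$.

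For the lower bound, apply Theorem 4 with $p=1/2$. We use the term $\theta$ if $\alpha=1$, and the term $\nu(c\theta)$ if $\alpha<1$. In either case, $n$ points are shattered with margin $c'P\min\{1,Q/\sqrt n\}^\alpha$, where $c'>0$ depends only on $\Phi,\alpha,L$. Hence, for $\epsilon\le c'P/2$,
$$
\min\{N(\epsilon),\mathrm{fat}_\epsilon(\mathcal F)\}\ge\mathrm{fat}_{2\epsilon}(\mathcal F)\ge\Big\lfloor Q^2\big(c'P/(2\epsilon)\big)^{2/\alpha}\Big\rfloor .\qquad∎
$$

**Proof of Corollary 7.** Apply Theorem 1 with $\epsilon=\eta/P$, and let $d>s+1$. For each $f\in\mathcal F$, there is a unit vector $x\in\mathbb R^d$ with $\Pi x=0$. Then $\hat f(x)=\hat f(0)=0$, so $|f(x)|\le\eta$, while $f(0)=0$. The errors of $f+b$ at $0$ and at $x$ are $|b|$ and $|f(x)+b-1|$. Their sum is at least $1-\eta$. ∎
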